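\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}

\title{When Can Measurements Absorb the Cut?\\
\large Barriers for Static and Hashed Interpolation,\\ and Faster Decoding in Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recent refutations of the Exponential Time Hypothesis count the solutions of a sparse formula in time $2^{O(n/\sqrt{\log n})}$. One route deforms the formula until it splits into small groups that communicate through a few linear measurements. Dias and Lima proved that such schemes cost $2^{\Omega(\sqrt n)}$ at linear treewidth, and left open whether measurements can absorb enough of a cut to approach that bound. We prove four results. The first two concern their product-type cost model and formulas of bounded occurrence and linear treewidth. First, with \emph{static} measurements (one low-rank polynomial matrix, plus single variables) the cost is $2^{\Omega(n/\sqrt{\log n})}$, whatever the degree, the points and the partitions. For bounded clause width this exponent is optimal up to a factor $(\log\log n)^2$. Its square root comes from the Arora--Rao--Vazirani theorem. Second, with arbitrary measurements the cost is $2^{\Omega(n/\sqrt d)}$ if only $d$ partitions are used, and $2^{\Omega(n/(m\log m))}$ if the groups come from linear hashing of $m$-bit addresses. Third, for dense matrices in characteristic two, measurements can absorb the cut: a matrix whose balanced cuts all have linear rank admits a deformation with exponent $O(n^{2/3}\log n)$. Fourth, this gives an algorithm that passes the $\sqrt{\log n}$ barrier. Full-length Reed--Solomon codes over binary fields, with $n$-bit codewords and polynomially bounded symbol costs, can be decoded to maximum likelihood in randomised time $2^{O(n(\log\log n)^2/\log n)}$. So can narrow-sense primitive binary BCH codes of constant rate. For unrestricted schemes on formulas, the gap remains open.
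\end{abstract}

\section{Introduction}

In October 2026 two preprints~\cite{openai,claude} gave algorithms that count the satisfying assignments of a sparse formula in time $2^{O(n/\sqrt{\log n})}$. They use different constructions and save the same factor. Whether that factor can grow to a power of $n$ matters for the hypotheses now proposed in place of the Exponential Time Hypothesis (ETH)~\cite{SH}.

Dias and Lima~\cite{DL} made the question precise for the interpolation algorithm of~\cite{openai}. The inputs of the clauses are replaced by linear forms that depend polynomially on a parameter $T$. The original formula appears at $T=0$. At each of several other points it splits into small groups, which see each other only through a few linear \emph{measurements}. On formulas of bounded density and linear treewidth, Dias and Lima place the cost between
\[
2^{\Omega(\sqrt n)}\qquad\text{and}\qquad 2^{O(n(\log\log n)^2/\sqrt{\log n})}.
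\]
They also identify the obstacle to a better lower bound. A partition cuts linearly many occurrences, but a few measurements might account for all of them. We show when this cannot happen, and give a case where it does.

\begin{enumerate}[leftmargin=*]
\item \textbf{A nearly tight barrier for static measurements} (Theorem~\ref{thm:static}). Suppose the measured part is the value of one low-rank polynomial matrix, apart from individual variables that may be chosen afresh at each point. Then the cost at primal treewidth $\tau$ is $2^{\Omega(\tau/\sqrt{\log\tau})}$. For this class and $\tau=\Omega(n)$, the gap closes up to a factor $(\log\log n)^2$ in the exponent.
\item \textbf{Barriers for arbitrary measurements} (Theorems~\ref{thm:few} and~\ref{thm:hash}). At bounded occurrence, a scheme with $d$ distinct partitions costs $2^{\Omega(\tau/\sqrt d)}$. A scheme that forms its groups by linear hashing of $m$-bit addresses costs $2^{\Omega(\tau/(m\log m))}$, with any number of partitions. At linear treewidth, hashing $O(\log n)$-bit names by polynomials of degree $o(\log n)$ therefore costs $2^{n^{1-o(1)}}$.
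\item \textbf{Measurements that absorb the cut} (Theorem~\ref{thm:absorb}). In characteristic two, a parity-check matrix of a Reed--Solomon code has a deformation in which the group size, the measurement rank and the Taylor order are all $O(n^{2/3}\log n)$. Every balanced cut of this matrix has rank $\Omega(n)$.
\item \textbf{Decoding beyond the barrier} (Theorem~\ref{thm:decode}). For Reed--Solomon codes of length $N=2^l$ over $\F_N$, a codeword that minimises any polynomially bounded symbol costs can be found in randomised time $2^{O(N(\log\log N)^2)}$. Trellis decoding takes $2^{\Theta(N\log N)}$ at constant rate. Narrow-sense primitive binary BCH codes of length $n$ and constant rate take time $2^{O(n(\log\log n)^2/\log n)}$.
\end{enumerate}

The lower bounds hold in the product-type cost model of~\cite{DL}, so they limit a method and not a problem. Each needs a hypothesis on the measurements or on the partitions, and we do not close the gap without one. The algorithm applies to algebraic codes and does not speed up satisfiability.

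\section{Related work}

\paragraph{Subexponential counting.} Gaspers~\cite{Gas} extends the bound of~\cite{openai,claude} to constraint systems over commutative rings. We follow the accounts of the two preprints in~\cite{DL,Gas}. None of our proofs depends on their correctness.

\paragraph{Barriers for the new algorithms.} The closest work is~\cite{DL}. Its vanishing-product lemma counts the zeros of a product of matrix entries, and we count zeros of determinants instead. Majdoddin~\cite{Maj} limits the saving to a logarithmic factor for grid algorithms, which include the recursion of~\cite{claude}, and to a polylogarithmic factor for algorithms with two balanced homogeneous merges. He notes that the algorithm of~\cite{openai} lies outside his class.

\paragraph{Metric and rank methods.} The static barrier combines the structure theorem of Arora, Rao and Vazirani~\cite{ARV} with the threshold rounding used for sparse cuts and vertex separators~\cite{LR,FHL}. The random imbalance in Theorem~\ref{thm:few} is an idea from multilinear circuit lower bounds~\cite{NW,Raz}.

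\paragraph{Decoding.} Trellis decoding of a $q$-ary $[N,k]$ code uses up to $q^{\min(k,N-k)}$ states~\cite{Wolf}. Vardy and Be'ery exploit the structure of Reed--Solomon and BCH codes to reduce the work~\cite{VB91,VB94}. The ETH refutations give nearest-codeword decoding of LDPC codes in time $2^{O(n/\sqrt{\log n})}$~\cite{LDPC}. Our construction uses low displacement rank~\cite{KKM}. It was suggested by the binary-digit phenomenon behind lifted Reed--Solomon codes~\cite{GKS}, and it treats the trace as a polynomial in the evaluation point, as in Reed--Solomon repair~\cite{GW}.

\section{The arguments in plain terms}

Call two variables close if few evaluation points put them in different groups. Without measurements, a coefficient that links them must vanish wherever they are separated. A polynomial of low degree has few roots, so only close variables can be linked. The Arora--Rao--Vazirani theorem finds two large sets at distance about $1/\sqrt{\log n}$. If all links are much shorter than that, some boundary between the two sets meets few variables, which large treewidth forbids. Static measurements change this picture by only a small rank.

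Measurements that change freely from point to point can conceal long links. Against them we assemble many copies of the deformation into one large matrix. It has almost full rank at $T=0$, and hashing forces it to lose rank at every evaluation point. A determinant of low degree cannot have that many zeros.

The algorithm uses concealed long links. Split a binary field in two by the value of $\Tr(t\alpha)$. The indicator that $\alpha$ and $\beta$ stay together is
\[
1+\Tr(t(\alpha+\beta))=1+\sum_{j}t^{2^j}(\alpha+\beta)^{2^j}.
\]
Its degree in $t$ is too large for interpolation. Dropping the top $s$ terms divides the degree by $2^s$. After entrywise multiplication by a Reed--Solomon check matrix, the dropped terms have small rank, so they can be measured.

\section{The scheme as a matrix design}

We consider a matrix $A\in\F^{M\times n}$ in which every row and every column belongs to a \emph{site}. It is \emph{block diagonal} for a partition of the sites into groups if every nonzero entry has its row and column in the same group. The \emph{cut rank} of a set $S$ of sites is
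\[
\lambda_A(S)=\rk A[S,\bar S]+\rk A[\bar S,S].
\]

The sites of a formula $F$ are its variables and clauses, and we assume that every variable occurs. The matrix $A_F$ has one column for each variable. For each occurrence $o=(e,v)$ of a variable $v$ in a clause $e$, it has a row at site $e$, equal to the $v$-th unit vector. Thus $\lambda_{A_F}(S)$ counts the variables that occur in a clause on the other side of the cut. Throughout, $\tau\ge2$ is the treewidth of the primal graph, which joins variables that share a clause, and $b$ bounds the number of occurrences of a variable.

\begin{definition}[Design]\label{def:design}
A \emph{design} for $A$ consists of a matrix $P(T)$ over $\F[T]$ of degree at most $R$ with $P(0)=A$, a nonempty finite set $X\subseteq\F\setminus\{0\}$, and a partition $\pi_t$ of the sites for each $t\in X$. It has \emph{exponent} $\kappa$, a positive integer, if:
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
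\item every group of every $\pi_t$ owns at most $\kappa$ columns;
\item $P(t)=B_t+L_t$, where $B_t$ is block diagonal for $\pi_t$ and $\rk L_t\le\kappa$;
\item $nR\le\kappa|X|$.
\end{enumerate}
\end{definition}

\subsection{Cost model}

A clause-product scheme~\cite[Definition~5.1]{DL} has such a $P$, $X$ and $\pi_t$ for $A_F$ over $\mathbb Q$. At $t$ its groups have at most $s_t$ variables, and the off-block part of each row of $P(t)$ lies in a space of dimension $\rho_t$ spanned by the measurements. It recovers $f(0)$ linearly from the derivatives of $f$ of order at most $q_t$ at each $t$, for every $f$ of degree at most $MR$. Its \emph{product-type cost} is at least $2^{s_t}$, $2^{\rho_t}$ and $\binom{n}{\min(q_t,\lfloor n/2\rfloor)}$ for every $t$.

\begin{lemma}\label{lem:scheme}
A scheme of product-type cost at most $2^k$, for an integer $k<\lfloor n/2\rfloor$, is a design of exponent $k+1$.
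\end{lemma}

\begin{proof}
Since $\binom nj\ge2^j$ for $j\le n/2$, we have $s_t,\rho_t,q_t\le k$. This gives (D1) and (D2). The polynomial $\prod_t(1-T/t)^{q_t+1}$ equals $1$ at $0$, while all its recovery data vanish. Its degree must therefore exceed $MR\ge nR$, which gives (D3).
\end{proof}

A lower bound $\kappa=\Omega(h)$ for designs thus gives cost $2^{\Omega(h)}$ for schemes. The other model of~\cite{DL}, the DP-type model, does not charge for the number of measurements. There a constant $P$ with $\lceil\sqrt n\rceil$ fully measured groups is charged only $2^{O(\sqrt n)}$, so a stronger barrier needs the product-type charge.

\subsection{Two classes of designs}

\begin{definition}\label{def:static}
A design of exponent $\kappa$ is \emph{static} if $P(T)=Q(T)+L(T)$ for polynomial matrices of degree at most $R$ such that $L$ has rank at most $\kappa$ over $\F(T)$, and each $Q(t)$ is block diagonal for $\pi_t$ outside a set $Y_t$ of at most $\kappa$ columns.
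\end{definition}

A scheme is static if the design of Lemma~\ref{lem:scheme} is. The columns in $Y_t$ are the variables measured individually at $t$.

\begin{definition}\label{def:hash}
A design has \emph{hash dimension} at most $m\ge1$ if there are addresses $a(u)\in\F_2^m$ and linear maps $h_t$ on $\F_2^m$ such that sites $u,v$ share a group of $\pi_t$ exactly when $h_t(a(u))=h_t(a(v))$.
\end{definition}

The addresses may depend on the input, and $\F$ may have any characteristic. Suppose the groups are the fibres of polynomial maps over $\F_2$ of degree at most $k$ in $r$-bit names. Listing the monomials gives $m\le\sum_{i\le k}\binom ri$. For $r=O(\log n)$ this is polylogarithmic when $k$ is fixed, and $n^{o(1)}$ when $k=o(\log n)$.

\section{The barrier for static measurements}

Call $A$ \emph{$(w,\omega)$-linked} if there is a set $W$ of $w\ge2$ sites, each owning at least $\omega$ columns, such that
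\[
\lambda_A(S)\ge\omega\min(|W\cap S|,\,|W\setminus S|)\qquad\text{for every set $S$ of sites.}
\]

\begin{lemma}\label{lem:linked}
$A_F$ is $(\tau+1,1)$-linked.
\end{lemma}

\begin{proof}
A graph of treewidth $\tau$ has a set $W$ of $\tau+1$ vertices such that any two subsets of $W$ of the same size $j$ are joined by $j$ disjoint paths~\cite{Reed,HW}. Take such a set in the primal graph. A path from $S$ to $\bar S$ contains two variables that share a clause and lie on opposite sides. One of them lies opposite that clause, and is counted by $\lambda_{A_F}(S)$.
\end{proof}

We use the following case of the structure theorem.

\begin{theorem}[{\cite[Theorem~1]{ARV}}]\label{thm:ARV}
There is an absolute constant $c\in(0,1)$ with the following property. Let $(z_u)_{u\in W}$ be $w\ge2$ unit vectors such that $\delta(u,v)=\frac12\|z_u-z_v\|^2$ satisfies the triangle inequality and has average at least $\frac12$ on $W\times W$. Then there are $U,U'\subseteq W$, each of size at least $cw$, with $\delta(u,u')\ge c/\sqrt{\log_2w}$ for all $u\in U$ and $u'\in U'$.
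\end{theorem}

\begin{theorem}[Static barrier]\label{thm:static}
Over any field, a static design for a $(w,\omega)$-linked matrix has exponent $\kappa=\Omega(w\omega/\sqrt{\log w})$. In particular, a static design for a formula has exponent $\Omega(\tau/\sqrt{\log\tau})$.
\end{theorem}

\begin{proof}
We may assume $\kappa\le w\omega/2$. By (D1), each group then contains at most half of $W$. For any sites $u,v$, let $\delta(u,v)$ be the fraction of $t\in X$ at which they lie in different groups. This satisfies the triangle inequality and has average at least $\frac12$ on $W\times W$. It equals $\frac12\|z_u-z_v\|^2$, where $z_u$ has a coordinate for each pair $(t,\text{group of }\pi_t)$, equal to $|X|^{-1/2}$ if the group contains $u$ and to $0$ otherwise.

Take $U,U'$ from Theorem~\ref{thm:ARV} and put $\Delta=c/\sqrt{\log_2w}$. Let $f(v)=\min_{u\in U}\delta(u,v)$ for every site $v$. Choose $\theta$ uniformly in $(0,\Delta)$ and let $S=\{v:f(v)<\theta\}$. This set contains $U$ and misses $U'$, so $\lambda_A(S)\ge cw\omega$.

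Consider a column $j$ at a site $v$, and let $\xi_j$ be the fraction of $t$ with $j\in Y_t$. Then $\sum_j\xi_j\le\kappa$. If row $i$ is at site $u$, the polynomial $Q_{ij}$ vanishes at no fewer than $(\delta(u,v)-\xi_j)|X|$ points. Hence $Q_{ij}\ne0$ implies
\[
|f(u)-f(v)|\le\delta(u,v)\le R/|X|+\xi_j .
\]
So column $j$ of $Q(0)$ has a nonzero entry across the cut only if $|f(v)-\theta|\le R/|X|+\xi_j$. By (D3), the expected number of such columns is at most
\[
\frac2\Delta\sum_j\Bigl(\frac R{|X|}+\xi_j\Bigr)\le\frac{4\kappa}\Delta .
\]
For some $\theta$ we therefore have $\lambda_{Q(0)}(S)\le4\kappa/\Delta$. Adding $L(0)$ raises the cut rank by at most $2\kappa$. Thus $cw\omega\le6\kappa/\Delta$. Lemma~\ref{lem:linked} gives the statement for formulas.
\end{proof}

\begin{remark}
The number of rows plays no role. Lowering the degree of exact recovery from $MR$ to $nR$, which defeats the vanishing-product lemma~\cite[Section~5.1]{DL}, leaves this bound intact. Also, if every measurement involves at most $D$ variables, the design is static with exponent $D\kappa$: take $L=0$ and let $Y_t$ be the union of the supports. Then $\kappa=\Omega(\tau/(D\sqrt{\log\tau}))$.
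\end{remark}

The bound is nearly attained. The next proposition recasts the known upper bound of~\cite{openai}. We prove it in Appendix~\ref{app:upper} to verify that the design can be taken static.

\begin{proposition}\label{prop:upper}
Every formula of bounded occurrence and bounded clause width has a static design over $\mathbb Q$ of exponent $O(n\log\log n/\sqrt{\log n})$, with $\Theta(\log n/\log\log n)$ points and hash dimension $O(\log n)$. It yields a static scheme of product-type cost $2^{O(n(\log\log n)^2/\sqrt{\log n})}$.
\end{proposition}

\section{Barriers for arbitrary measurements}

\subsection{Three tools}

\begin{lemma}[Rank at an average point]\label{lem:rank}
Let $\Psi(T)$ be a polynomial matrix of degree at most $D$ with $Z$ rows. Then
\[
\frac1{|X|}\sum_{t\in X}\rk\Psi(t)\ \ge\ \rk\Psi(0)-\frac{ZD}{|X|}.
\]
\end{lemma}

\begin{proof}
Choose a square submatrix of order $r=\rk\Psi(0)$ that is invertible at $0$. Its determinant is nonzero and has degree at most $ZD$. At $t$, constant row operations make at least $r-\rk\Psi(t)$ of its rows divisible by $T-t$. Sum these orders of vanishing over $t$.
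\end{proof}

For a set $U$ of sites of a formula, let $O_U$ be the set of occurrences whose clause and variable both lie in $U$. Let $G_U$ be the graph on the variables in $U$ that joins those sharing a clause in $U$. Write $\tw(U)$ for its treewidth, or $-1$ if it has no vertices. A partition \emph{cuts} the occurrence $(e,v)$ if it separates $e$ from $v$.

\begin{lemma}\label{lem:cut}
A partition of $U$ into sets $U_i$ cuts at least $\tw(U)-\max_i\tw(U_i)$ occurrences of $O_U$.
\end{lemma}

\begin{proof}
Delete the variables of the cut occurrences from $G_U$. What remains is a subgraph of the disjoint union of the $G_{U_i}$. Each deletion lowers the treewidth by at most one.
\end{proof}

\begin{lemma}[Square form]\label{lem:square}
Given a design of exponent $\kappa$ for $A_F$ and a set $U$ of sites, there is an $O_U\times O_U$ matrix $C(T)$ of degree at most $R$ with $C(0)=I$ and the following property. Place row $(e,v)$ at site $e$ and column $(e,v)$ at site $v$. Then each $C(t)$ is the sum of a matrix that is block diagonal for $\pi_t$ and a matrix of rank at most $b\kappa$.
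\end{lemma}

\begin{proof}
Use $b$ colours to give the occurrences of each variable distinct colours. For $o'=(e',v')$, put $C[o,o']=P[o,v']$ if $o$ and $o'$ have the same colour, and $C[o,o']=0$ otherwise. Then $C(0)=I$, and $C$ is a direct sum of at most $b$ submatrices of $P$. Apply (D2) to each.
\end{proof}

\subsection{Few partitions}

\begin{theorem}\label{thm:few}
Over any field, a design for a formula that uses at most $d$ distinct partitions has exponent $\kappa\ge\tau/(16b\sqrt d)$.
\end{theorem}

\begin{proof}
We may assume $\kappa\le\tau/2$. By (D1) and Lemma~\ref{lem:cut}, every $\pi_t$ cuts at least $\tau/2$ occurrences. Let $C$ be the square form on all sites.

Give each group of each distinct partition an independent uniform bit, and let $\sigma_t(u)$ be the bit of the group of $u$ in $\pi_t$. For $o=(e,v)$ put
\[
y_o=\frac1{|X|}\sum_{t\in X}\bigl(\sigma_t(e)-\sigma_t(v)\bigr),\qquad I=\{o:y_o>0\}.
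\]
In the block-diagonal part of $C(t)[I,I]$, every nonzero entry lies in a row with bit $0$ or in a column with bit $1$. Hence
\[
\rk C(t)[I,I]\le|I|-\sum_{(e,v)\in I}\bigl(\sigma_t(e)-\sigma_t(v)\bigr)+b\kappa .
\]
Since $C(0)[I,I]$ is an identity matrix and $|I|\le bn$, Lemma~\ref{lem:rank} and (D3) give
\[
\sum_o\max(y_o,0)\le b\kappa+bnR/|X|\le2b\kappa .
\]

Let $p_\pi$ be the fraction of points that use the partition $\pi$. Then $y_o$ is a weighted sum of independent random signs, with variance $\frac12\sum_{\pi\text{ cuts }o}p_\pi^2$. Such a sum satisfies $\mathbb E|y|\ge(\frac12\mathbb Ey^2)^{1/2}$~\cite{Sza}. By symmetry and Cauchy--Schwarz,
\[
\mathbb E\max(y_o,0)\ge\frac14\Bigl(\sum_{\pi\text{ cuts }o}p_\pi^2\Bigr)^{1/2}\ge\frac1{4\sqrt d}\sum_{\pi\text{ cuts }o}p_\pi .
\]
Summing over $o$ gives $\tau/(8\sqrt d)\le2b\kappa$.
\end{proof}

The design of~\cite{openai} has about $\log n/\log\log n$ points~\cite[Section~3]{DL}. At linear treewidth, no choice of measurements can bring a design with so few points below exponent $n/\sqrt{\log n}$.

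\subsection{Hashed partitions}

Hashing supplies polynomially many partitions or more, and Theorem~\ref{thm:few} is then weak. The next bound does not depend on their number.

\begin{theorem}[Hash barrier]\label{thm:hash}
Over any field, a design for a formula with hash dimension at most $m$ has exponent
\[
\kappa\ge\frac{\tau}{22\,b\,m\ln(8m)} .
\]
\end{theorem}

\begin{proof}
We may assume $\kappa\le\tau/2$.

\emph{Step 1: a subspace that the occurrences span quickly.} Put $\eta=\tau/(2m)$. Choose an affine subspace $E\subseteq\F_2^m$ that maximises
\[
\tw(a^{-1}(E))+\eta\operatorname{codim}E,
\]
and let $U=a^{-1}(E)$. Translating all addresses leaves the groups unchanged, so we may take $E$ to be a linear subspace. Comparison with $\F_2^m$ gives $\tw(U)\ge\tau/2$. Thus $U$ has more than $\kappa$ variables and meets at least two groups of each $\pi_t$. Some coordinate of $h_t$ therefore restricts to a nonzero functional $\ell_t\in E^*$. The value $\ell_t(a(u))$ depends only on the group of $u\in U$.

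For $o=(e,v)\in O_U$ put $g_o=a(e)+a(v)\in E$, and let $\mu=|O_U|\le bn$. Let $E'$ be a subspace of codimension $j$ in $E$. By maximality, its cosets split $U$ into parts of treewidth at most $\tw(U)-j\eta$. By Lemma~\ref{lem:cut}, at least $j\eta$ occurrences have $g_o\notin E'$. In particular $\mu\ge\eta$.

Draw $o_1,\dots,o_J$ independently and uniformly from $O_U$, where
\[
J=\Bigl\lceil\frac\mu\eta\ln(8m)\Bigr\rceil\le\frac{4m\mu\ln(8m)}\tau .
\]
Each draw multiplies the expected codimension in $E$ of the span of the $g_{o_i}$ by at most $1-\eta/\mu$. The final expected codimension is thus at most $1/8$. In particular the span is $E$ with probability at least $7/8$, and $J\ge\dim E$.

Let $C$ be the square form on $U$, and put $\varepsilon=2b\kappa/\mu$. By (D3), $R/|X|\le\varepsilon/2$. Since $J\varepsilon\le8b\kappa m\ln(8m)/\tau$, it suffices to prove $J\varepsilon\ge3/8$. We may assume $\varepsilon<1$.

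\emph{Step 2: characteristic different from two.} For $\chi\in E^*$, define
\[
C_\chi[(e,v),(e',v')]=(-1)^{\chi(a(e))+\chi(a(v'))}\,C[(e,v),(e',v')].
\]
This rescales the rows and columns of $C$ by signs. Form the matrix $\Psi(T)$ with block rows indexed by $\chi\in E^*$, block columns indexed by $x\in\{0,1\}^J$, and blocks
\[
\Psi[\chi,x]=C_\chi^{x_1}\otimes\dots\otimes C_\chi^{x_J},\qquad C_\chi^0=I .
\]
It has $Z=|E|\mu^J$ rows and degree at most $JR$.

The matrix $C_\chi(0)$ is diagonal with entries $(-1)^{\chi(g_o)}$. After reordering, $\Psi(0)$ is therefore the direct sum, over all tuples $(o_1,\dots,o_J)$, of the matrices
\[
\Bigl((-1)^{\chi(x_1g_{o_1}+\dots+x_Jg_{o_J})}\Bigr)_{\chi,x}.
\]
When the $g_{o_i}$ span $E$, this summand contains every column of the invertible Hadamard matrix of order $|E|$. Hence $\rk\Psi(0)\ge\frac78Z$.

At $t\in X$, pair $\chi$ with $\chi+\ell_t$. The block-diagonal part of $C(t)$ cancels in $C_{\chi+\ell_t}(t)-C_\chi(t)$, so this difference has rank at most $2b\kappa=\varepsilon\mu$. Let $V$ be its left kernel. Every row vector in $V^{\otimes J}$ has the same product with $\Psi[\chi+\ell_t,x](t)$ as with $\Psi[\chi,x](t)$, for all $x$ simultaneously. The difference of the two entire block rows thus has rank at most $(1-(1-\varepsilon)^J)\mu^J\le J\varepsilon\mu^J$. So $\rk\Psi(t)\le\frac12(1+J\varepsilon)Z$. Lemma~\ref{lem:rank} gives
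\[
\tfrac12(1+J\varepsilon)\ge\tfrac78-JR/|X|\ge\tfrac78-\tfrac12J\varepsilon,
\]
that is, $J\varepsilon\ge3/8$.

\emph{Step 3: characteristic two.} For $\chi\in E^*$, now define
\[
(\partial_\chi C)[(e,v),(e',v')]=\bigl(\chi(a(e))+\chi(a(v'))\bigr)\,C[(e,v),(e',v')].
\]
This is additive in $\chi$, and has the form $DC+CD'$ with $D,D'$ diagonal. Fix a basis $\chi_1,\dots,\chi_r$ of $E^*$. Let $\Psi(T)$ be the $r\times J$ block matrix with blocks
\[
\Psi[i,j]=I^{\otimes(j-1)}\otimes\partial_{\chi_i}C\otimes I^{\otimes(J-j)} .
\]
It has $r\mu^J$ rows and degree at most $R$. At $0$ it is the direct sum, over all tuples, of the matrices $(\chi_i(g_{o_j}))_{i,j}$. Hence $\rk\Psi(0)\ge(r-\frac18)\mu^J$.

At $t\in X$, an invertible operation on the block rows lets us take $\chi_1=\ell_t$. The operator $\partial_{\ell_t}$ annihilates the block-diagonal part of $C(t)$, so $\rk\partial_{\ell_t}C(t)\le\varepsilon\mu$. Thus $\rk\Psi(t)\le(r-1+J\varepsilon)\mu^J$. Lemma~\ref{lem:rank} and $r\le J$ give $J\varepsilon\ge\frac78-\frac12J\varepsilon$. So $J\varepsilon\ge3/8$ here too.
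\end{proof}

\begin{corollary}[Random 3-CNF]\label{cor:random}
Take a random 3-CNF on $n$ variables with fixed clause density above $3$, and reduce it to three occurrences per variable by cycles of copies. With high probability, the product-type cost of a scheme on the result is
\begin{enumerate}[label=(\alph*)]
\item $2^{\Omega(n/\sqrt{\log n})}$ if it is static or uses $O(\log n)$ distinct partitions;
\item $2^{\Omega(n/(\log n\log\log n))}$ if its hash dimension is $O(\log n)$;
\item $2^{n^{1-o(1)}}$ if its hash dimension is $n^{o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
With high probability the reduced formula has $\Theta(n)$ variables and primal treewidth $\Omega(n)$~\cite[Lemma~8.2 and proof of Theorem~8.3(a)]{DL}. Apply Lemma~\ref{lem:scheme} and Theorems~\ref{thm:static}, \ref{thm:few} and~\ref{thm:hash}.
\end{proof}

\section{Measurements that absorb the cut}

Let $N=2^l$ and $\F=\F_N$. Fix a basis $\theta_1,\dots,\theta_l$ of $\F$ over $\F_2$, and write $\Tr(y)=\sum_{j<l}y^{2^j}$. For $1\le\nu<N$, the full-length Reed--Solomon code of redundancy $\nu$ is
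\[
\mathrm{RS}_\nu=\Bigl\{c\in\F^{\F}:\ \sum_{\beta\in\F}c_\beta\beta^i=0\text{ for }0\le i<\nu\Bigr\},
\]
with $0^0=1$. It has dimension $N-\nu$ and minimum distance $\nu+1$. The sites are now the elements of $\F$. Define
\[
K[\alpha,\beta]=\sum_{i<\nu}\alpha^{\nu-1-i}\beta^i .
\]
This is a product of two Vandermonde matrices of rank $\nu$, so it has rank $\nu$ and kernel $\mathrm{RS}_\nu$. It also satisfies
\begin{equation}\label{eq:disp}
(\alpha+\beta)K[\alpha,\beta]=\alpha^\nu+\beta^\nu .
\end{equation}
Put $K_i[\alpha,\beta]=K[\alpha,\beta]^{2^i}=K[\alpha^{2^i},\beta^{2^i}]$. Thus $K_i$ is $K$ with the sites renamed.

The binary form of $K$ is the matrix $\widehat K$ of order $Nl$ with entries
\[
\widehat K[(\alpha,r),(\beta,r')]=\Tr(\theta_r\theta_{r'}K[\alpha,\beta]).
\]
Each site owns $l$ of its rows and $l$ of its columns. If $c_\beta=\sum_{r'}x_{\beta,r'}\theta_{r'}$ for bits $x_{\beta,r'}$, then $(\widehat Kx)_{\alpha,r}=\Tr(\theta_r(Kc)_\alpha)$. So $\widehat Kx=0$ exactly when $c\in\mathrm{RS}_\nu$. Expanding the trace gives
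\begin{equation}\label{eq:twists}
\widehat K=\sum_{i<l}K_i\otimes\Theta_i,\qquad\Theta_i[r,r']=\theta_r^{2^i}\theta_{r'}^{2^i},\qquad\rk\Theta_i=1 .
\end{equation}

\begin{lemma}\label{lem:mds}
For $\nu=N/2$, the matrix $K$ is $(N,1)$-linked and $\widehat K$ is $(N,l)$-linked.
\end{lemma}

\begin{proof}
Let $(A,\omega)$ be $(K,1)$ or $(\widehat K,l)$, with dimensions over $\F$ or $\F_2$ respectively. By symmetry let $|S|\le N/2$. The codewords annihilated by both off-diagonal blocks of $A$ form a subspace of codimension at most $\lambda_A(S)$ in the code. For such a codeword, the restriction to $S$, extended by zeros, is again a codeword. It is zero because the minimum distance exceeds $N/2$. Any $N/2$ positions of the code take independent values, so the codewords that vanish on $S$ have codimension $\omega|S|$. Hence $\lambda_A(S)\ge\omega|S|$.
\end{proof}

Let $X=\F\setminus\{0\}$ and $1\le k\le l$. For $t\in X$, let $\pi_t$ group the sites $\alpha$ by the $k$ bits $\Tr(\theta_rt\alpha)$, $r\le k$. These functionals are independent, so each group has $N/2^k$ sites. The hash dimension is at most $l$.

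\begin{lemma}[Truncated trace]\label{lem:trace}
Let $s\ge1$ and $0\le i\le l-s$. There is a matrix $P_i(T)$ with $P_i(0)=K_i$ and degree at most $k2^{-s}|X|$ such that each $P_i(t)$, $t\in X$, is the sum of a matrix that is block diagonal for $\pi_t$ and a matrix of rank at most $k2^{k-i}N$.
\end{lemma}

\begin{proof}
Put $\Tr'(y)=\sum_{j<l-s}y^{2^j}$ and
\[
P_i(T)[\alpha,\beta]=K_i[\alpha,\beta]\prod_{r=1}^k\bigl(1+\Tr'(\theta_rT(\alpha+\beta))\bigr).
\]
Then $P_i(0)=K_i$, and the degree is at most $k2^{l-s-1}\le k2^{-s}|X|$. Let $B$ be given by the same formula at $T=t$, with $\Tr$ in place of $\Tr'$. Its product is the indicator that $\alpha$ and $\beta$ share a group, so $B$ is block diagonal.

For $j\ge i$, consider the matrix with entries $K_i[\alpha,\beta](\alpha+\beta)^{2^j}$. By~\eqref{eq:disp}, it is obtained by applying the automorphism $y\mapsto y^{2^i}$ to the entries
\[
(\alpha^\nu+\beta^\nu)(\alpha+\beta)^{2^{j-i}-1}.
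\]
This polynomial has at most $2^{j-i+1}$ monomials, so the matrix has rank at most $2^{j-i+1}$.

Pass from $P_i(t)$ to $B$ one factor at a time. The change at factor $r$ is the entrywise product of
\[
\sum_{j=l-s}^{l-1}(\theta_rt)^{2^j}K_i[\alpha,\beta](\alpha+\beta)^{2^j}
\]
with the other $k-1$ factors. The displayed matrix has rank at most $2^{l-i+1}$. Both $\Tr$ and $\Tr'$ are additive, so each other factor has the form $1+\psi(\alpha)+\psi(\beta)$ and rank at most $2$. Rank is submultiplicative under entrywise products. Each of the $k$ changes therefore has rank at most $2^{k-1}2^{l-i+1}=2^{k-i}N$.
\end{proof}

\begin{theorem}[Absorbing the cut]\label{thm:absorb}
The following designs over $\F_N$ can be constructed in time $\poly(N)$ and have hash dimension at most $l$.
\begin{enumerate}[label=(\alph*)]
\item If $3$ divides $l$, then $K$ has a design of exponent $\frac13N^{2/3}\log_2N$.
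\item For every $l$, the matrix $\widehat K$ has a design of exponent $6\nu\lceil\log_2(Nl/\nu)\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:trace} with $k=s=l/3$ and $i=2l/3$. The groups have $N^{2/3}$ columns. The rank in (D2) and the ratio $NR/|X|$ are both at most $kN^{2/3}$. Renaming the sites turns $K_i$ into $K$.

(b) Put $n=Nl$ and $k=\lceil\log_2(n/\nu)\rceil\ge1$. If $5k>l$, take $P=\widehat K$, $X=\{1\}$, $B_1=0$ and one group for each site. This works because $\rk\widehat K\le l\nu<5k\nu$.

Otherwise take $s=2k$, and call $i$ \emph{good} if $3k\le i\le l-2k$. Fewer than $5k$ indices $0\le i<l$ are not good. Put
\[
P(T)=\sum_{i\text{ good}}P_i(T)\otimes\Theta_i+\sum_{i\text{ not good}}K_i\otimes\Theta_i .
\]
By~\eqref{eq:twists}, $P(0)=\widehat K$. Each group has $n2^{-k}\le\nu$ columns, and $nR/|X|\le nk4^{-k}\le\nu$. By Lemma~\ref{lem:trace}, $P(t)$ differs from a block-diagonal matrix by rank at most
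\[
5k\nu+\sum_{i\ge3k}k2^{k-i}N=5k\nu+2k4^{-k}N\le5k\nu+\nu. \qedhere
\]
\end{proof}

At rate one half, write $n$ for the order of the matrix. The two exponents are then $O(n^{2/3}\log n)$ and $O(n\log\log n/\log n)$. By Lemma~\ref{lem:mds} and Theorem~\ref{thm:static}, every static design for either matrix has exponent $\Omega(n/\sqrt{\log n})$. General measurements are thus strictly more powerful than static ones.

\section{Decoding beyond the barrier}

To turn Theorem~\ref{thm:absorb} into an algorithm, we cannot enumerate the values of the measurements. Each value has $l$ bits, which would cancel the gain. We keep the values symbolic instead, in the spirit of Barvinok's algorithm for low-rank permanents~\cite{Bar}. The Hermite recovery follows~\cite{openai}.

Let $A$ be an $n\times n$ matrix over $\F$, and let $\mathcal A$ be a commutative $\F$-algebra. Each site $u$ has a table $w_u$ that assigns an element of $\mathcal A$ to each Boolean assignment $x_u$ of its columns. Put
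\[
H(A)=\sum_{x\in\{0,1\}^n}\ \prod_uw_u(x_u)\prod_{i=1}^n\bigl(1+(Ax)_i\bigr).
\]

\begin{lemma}[Evaluation]\label{lem:eval}
Given the tables and a design of exponent $\kappa$ for $A$, including the matrices $B_t$, one can compute $H(A)$ with $\poly(n,|X|)\,2^{O(\kappa\log(2+n/\kappa))}$ operations in $\F$ and $\mathcal A$.
\end{lemma}

\begin{proof}
The polynomial $H(P(T))$ has degree at most $nR<(\kappa+1)|X|$. By the Chinese remainder theorem, it suffices to compute it modulo $(T-t)^{\kappa+1}$ for each $t\in X$. Fix $t$ and work over $\mathcal A[\zeta]/(\zeta^{\kappa+1})$. Write
\[
P(t+\zeta)=B_t+UV+\zeta G(\zeta),
\]
where $V$ has at most $\kappa$ rows. Expand the product over the rows according to the set $I$ of rows that contribute their term $\zeta(Gx)_i$. Only the sets with $|I|\le\kappa$ survive. Fix one.

Let $z(x)=(Vx,(Gx)_I)$, a list of $p\le2\kappa$ linear forms, and let $Z=(Z',Z'')$ be corresponding indeterminates. Replace the factor of row $i$ by $1+(B_tx)_i+(UZ')_i$ if $i\notin I$, and by $\zeta Z''_i$ if $i\in I$. The factors and tables of a group $g$ now involve only $Z$ and the bits $x_g$ of that group. Call their product $f_g(x_g;Z)$. We must compute
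\[
\sum_x\prod_gf_g\bigl(x_g;z(x)\bigr),\qquad\text{where }z(x)=\sum_gz_g(x_g)\text{ by linearity.}
\]

Let $\mathcal V$ be the module of polynomials in $Z$ of degree at most $n$. It is free of rank $\binom{n+p}p$. Let $S_z\in\operatorname{End}(\mathcal V)$ be the shift $f(Z)\mapsto f(Z+z)$. Since $S_zS_{z'}=S_{z+z'}$,
\[
\prod_g\Bigl(\sum_{x_g}S_{z_g(x_g)}\otimes f_g(x_g;Z)\Bigr)=\sum_xS_{z(x)}\otimes\prod_gf_g(x_g;Z).
\]
Each sum on the left has at most $2^\kappa$ terms. There are only $n$ rows, so all partial products lie in $\operatorname{End}(\mathcal V)\otimes\mathcal V$. Compute the left side and apply the linear map $S\otimes f\mapsto(Sf)(0)$. This yields the required sum. The work for each $t$ is at most $\poly(n,|X|)\,2^\kappa\binom{n+2\kappa}{2\kappa}^{O(1)}\sum_{j\le\kappa}\binom nj$.
\end{proof}

\begin{theorem}[Decoding]\label{thm:decode}
Let $N=2^l$ and $1\le\nu<N$. Given costs $\gamma_\alpha(y)\in\{0,\dots,\Gamma\}\cup\{\infty\}$ for $\alpha,y\in\F_N$, a randomised algorithm finds a word $c\in\mathrm{RS}_\nu$ that minimises $\sum_\alpha\gamma_\alpha(c_\alpha)$, or reports that every codeword has infinite cost. It is correct with probability at least $2/3$ and runs in time
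\[
\poly(N,\Gamma)\cdot2^{O(\nu\log^2(2Nl/\nu))}.
\]
\end{theorem}

\begin{proof}
Identify the $l$ bits at site $\alpha$ with a symbol $y\in\F_N$. Give it the weight $\xi_{\alpha,y}Y^{\gamma_\alpha(y)}$, or $0$ if its cost is infinite. For Boolean $x$, the product $\prod_i(1+(\widehat Kx)_i)$ is the indicator of $\widehat Kx=0$. Therefore
\[
H(\widehat K)=\sum_{\substack{c\in\mathrm{RS}_\nu\\ \text{of finite cost}}}Y^{\sum_\alpha\gamma_\alpha(c_\alpha)}\prod_\alpha\xi_{\alpha,c_\alpha}.
\]
Distinct codewords give distinct monomials in the $\xi_{\alpha,y}$. If the optimum is finite, its coefficient is thus a nonzero polynomial of degree $N$, and all lower coefficients vanish.

Substitute independent uniform elements of $\F_{N^6}$ for the $\xi_{\alpha,y}$. By the Schwartz--Zippel lemma, that coefficient becomes zero with probability at most $N^{-5}$. Compute $H(\widehat K)$ over $\F_{N^6}[Y]/(Y^{N\Gamma+1})$ by Lemma~\ref{lem:eval} and Theorem~\ref{thm:absorb}(b). With $k=\lceil\log_2(Nl/\nu)\rceil$ and $\kappa=6k\nu$, we have $\kappa\log(2+Nl/\kappa)=O(\nu k^2)$, as required.

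This finds the optimal value. To find a codeword, fix its symbols one at a time, testing each candidate by making the other costs at that site infinite. There are at most $N^2+1$ calls in all, so the total failure probability is below $1/3$.
\end{proof}

A binary \emph{alternant code} of length $n$ with $\nu$ checks over $\F_N$ consists of the $x\in\{0,1\}^n$ with $\sum_jx_jy_j\alpha_j^i=0$ for $0\le i<\nu$. Here the $\alpha_j$ are distinct and the $y_j$ are nonzero. BCH and Goppa codes are of this form.

\begin{corollary}\label{cor:codes}
With polynomially bounded integer symbol costs, a minimum-cost codeword can be found in randomised time $2^{O(n(\log\log n)^2/\log n)}$ in each of the following codes, where $n$ is the length in bits.
\begin{enumerate}[label=(\alph*)]
\item Full-length Reed--Solomon codes over $\F_{2^l}$, of any rate.
\item Binary alternant codes with $N=O(n)$ and $\nu=O(n/\log n)$, given the $\alpha_j$ and $y_j$. These include the narrow-sense primitive binary BCH codes of rate bounded away from zero.
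\end{enumerate}
\end{corollary}

\begin{proof}
For large $l$, the function $\nu\log^2(2Nl/\nu)$ increases on $0<\nu\le N$. In (a) we have $n=Nl$, and the exponent is $O(N\log^2l)$. In (b), allow only the symbols $0$ and $y_j$ at $\alpha_j$, and only $0$ at the other sites. The words of $\mathrm{RS}_\nu$ of finite cost then correspond to the alternant codewords, and the exponent is $O((n/\log n)(\log\log n)^2)$. The BCH codes in question have designed distance $O(n/\log n)$~\cite{Ber}.
\end{proof}

For Reed--Solomon codes the gain concerns general costs, as in soft-decision decoding or list recovery with large lists. Under plain Hamming distance, trying all information sets already takes $2^N\poly(N)$ steps. For the binary codes in (b), the corollary gives a subexponential bound for the ordinary nearest-codeword problem, with an arbitrary received word.

\section{The gap that remains}

Consider formulas of bounded occurrence and linear treewidth. A design of exponent $o(n/\sqrt{\log n})$ must have measurements that are not static, and it must use $\omega(\log n)$ distinct partitions. A design of exponent $n^{1-c}$ must in addition have hash dimension $\Omega(n^c/\log n)$. Two questions are left.

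\paragraph{Can formulas reach $n/(\log n)^{1-o(1)}$?} At hash dimension $O(\log n)$, the best exponent for bounded clause width lies between $\Omega(n/(\log n\log\log n))$ and $O(n\log\log n/\sqrt{\log n})$. The dense matrix $\widehat K$ is near the lower end. Its design rests on~\eqref{eq:disp}, and we know of no substitute for that identity in a sparse formula.

\paragraph{Can the hypotheses be removed?} Theorem~\ref{thm:absorb}(a) restricts the possible proofs. An argument about designs that uses only linkedness, and is valid in every characteristic, cannot prove an exponent above $O(n^{2/3}\log n)$. It must use either the field or more of the structure of $A_F$. The proof of Theorem~\ref{thm:hash} does the latter, through the identity $C(0)=I$.

\section{Conclusion}

For static measurements, the factor $\sqrt{\log n}$ saved by interpolation is essentially optimal, and the reason is the geometry of sparse cuts. Arbitrary measurements cannot give a polynomial saving on formulas of bounded occurrence and linear treewidth when the groups come from hashing short addresses. They can give one on Reed--Solomon check matrices in characteristic two. The same mechanism saves almost a full logarithm in the exponent of maximum-likelihood decoding.

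\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The construction deforms a permutation one coordinate at a time, as in~\cite{openai} (see~\cite[Remark~9]{Gas}). The truncation is the weight-concentration argument familiar from matrix non-rigidity~\cite{AW}. Assume $n$ is large. Let $d$ be maximal with $D=d^{2d}\le n^{1/4}$, so that $d=\Theta(\log n/\log\log n)$, and put $X=[d]=\{1,\dots,d\}$.

\emph{Partitions.} Give each site an independent uniform label in $[d]^d$, and let $\pi_t$ group the sites by coordinate $t$. Writing the labels in binary shows that the hash dimension is $O(\log n)$. The \emph{type} of an occurrence is the element of $([d]^2)^d$ whose $t$-th pair lists coordinate $t$ of its clause and of its variable. The number of occurrences of a given type has mean $M/D$ and variance $O(n)$. By Chebyshev's inequality, we can fix labels for which all these numbers are within $n^{2/3}$ of $M/D$ and all groups have at most $2n/d$ variables. All but $O(n^{11/12})$ occurrences can then be arranged in \emph{bundles} that contain one occurrence of each type.

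\emph{One bundle.} Its coordinates span $(\mathbb Q^{[d]^2})^{\otimes d}$. On one tensor factor, let $E$ send the basis vector $(i,j)$ to $(j,i)$ if $i<j$, and to $0$ otherwise. A $2\times2$ computation shows that $\Omega=(I+E)(I-E^{\mathsf T})(I+E)$ sends every $(i,j)$ to $\pm(j,i)$. Let $R_0=\lceil2\sqrt{d\ln d}\rceil$. For $G\in\{E,-E^{\mathsf T}\}$, write $G^{(t)}$ for $G$ acting on factor $t$, and put
\[
\Phi_G(T)=\sum_{\substack{S\subseteq X\\|S|\le R_0}}\ \prod_{t\in S}\Bigl(1-\frac Tt\Bigr)G^{(t)},\qquad
\Phi=(\Omega^{\otimes d})^{-1}\,\Phi_E\,\Phi_{-E^{\mathsf T}}\,\Phi_E .
\]
At $T=t$, each $\Phi_G$ acts trivially on factor $t$. So $\Phi(t)[o,o']\ne0$ only if the $t$-th pairs of $o$ and $o'$ are reverses of each other. In that case the clause of $o$ and the variable of $o'$ share a group of $\pi_t$.

Define the weight of a type as its number of pairs $(i,j)$ with $i>j$. The matrix $(I+G)^{\otimes d}-\Phi_G(0)$ only links types whose weights differ by more than $R_0$. One of two such types is more than $R_0/2$ from the mean weight. By Hoeffding's inequality, at most $2De^{-R_0^2/(2d)}\le2D/d^2$ types are that far. The difference therefore has rank at most $4D/d^2$, and $\rk(\Phi(0)-I)\le12D/d^2$.

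\emph{The design.} Let $\widetilde\Phi$ act as $\Phi$ on each bundle and as $0$ on the leftover occurrences. Put $Q(T)=\widetilde\Phi(T)A_F$, $L=A_F-Q(0)$ and $P=Q+L$. Every $Q(t)$ is block diagonal, the constant matrix $L$ has rank $O(n/d^2)$, and the degree is at most $R=3R_0$. The design is static, with exponent
\[
O(nR/d)=O(n\log\log n/\sqrt{\log n}).
\]
To obtain a scheme, measure the restriction to each group of a basis of the row space of $L$. This gives $\rho_t=O(n/d)$. Recover by Hermite interpolation with $q_t=\lceil MR/d\rceil$. The charges for groups and measurements are $2^{O(n/d)}$, and $\log\binom n{q_t}=O(n(\log\log n)^2/\sqrt{\log n})$. \qed

\begin{thebibliography}{99}\small
\bibitem{AW} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. STOC 2017.
\bibitem{ARV} S.~Arora, S.~Rao and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM} 56(2), 2009.
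\bibitem{Bar} A.~Barvinok. Two algorithmic results for the traveling salesman problem. \emph{Math. Oper. Res.} 21, 1996.
\bibitem{Ber} E.~Berlekamp. Long primitive binary BCH codes have distance $d\sim2n\ln R^{-1}/\log n$. \emph{IEEE Trans. Inform. Theory} 18, 1972.
\bibitem{claude} Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
\bibitem{DL} F.~Dias and Y.~Lima. Limits and constants of OpenAI's claimed ETH refutation. arXiv:2611.00517.
\bibitem{FHL} U.~Feige, M.~Hajiaghayi and J.~R.~Lee. Improved approximation algorithms for minimum weight vertex separators. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{Gas} S.~Gaspers. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
\bibitem{GKS} A.~Guo, S.~Kopparty and M.~Sudan. New affine-invariant codes from lifting. ITCS 2013.
\bibitem{GW} V.~Guruswami and M.~Wootters. Repairing Reed--Solomon codes. \emph{IEEE Trans. Inform. Theory} 63, 2017.
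\bibitem{HW} D.~Harvey and D.~Wood. Parameters tied to treewidth. \emph{J. Graph Theory} 84, 2017.
\bibitem{KKM} T.~Kailath, S.-Y.~Kung and M.~Morf. Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.} 68, 1979.
\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.
\bibitem{LDPC} List decoding binary LDPC codes up to capacity in subexponential time. arXiv:2612.45669.
\bibitem{Maj} R.~Majdoddin. Lowered crossover points of Anthropic's subexponential 3-SAT algorithm. arXiv:2610.41622.
\bibitem{SH} MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
\bibitem{NW} N.~Nisan and A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Comput. Complexity} 6, 1997.
\bibitem{openai} OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
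\bibitem{Raz} R.~Raz. Multi-linear formulas for permanent and determinant are of super-polynomial size. \emph{J. ACM} 56(2), 2009.
\bibitem{Reed} B.~Reed. Tree width and tangles: a new connectivity measure and some applications. In \emph{Surveys in Combinatorics}, 1997.
\bibitem{Sza} S.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.} 58, 1976.
\bibitem{VB91} A.~Vardy and Y.~Be'ery. Bit-level soft-decision decoding of Reed--Solomon codes. \emph{IEEE Trans. Commun.} 39, 1991.
\bibitem{VB94} A.~Vardy and Y.~Be'ery. Maximum-likelihood soft decision decoding of BCH codes. \emph{IEEE Trans. Inform. Theory} 40, 1994.
\bibitem{Wolf} J.~Wolf. Efficient maximum likelihood decoding of linear block codes using a trellis. \emph{IEEE Trans. Inform. Theory} 24, 1978.
\end{thebibliography}

\end{document}
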